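# A short convergence proof, with a correction, for a nonmonotone trust-region algorithm with nonmonotone penalty parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained convergence analysis of the trust-region algorithm of Chen and Zhang for problems with equality constraints and bounds. For twice continuously differentiable data, bounded iterates and bounded Hessian approximations, one potential function shows that the predicted reductions are summable. It follows that every limit point is $\varphi$-stationary. Chen and Zhang also assert that some limit point is substationary if, in addition, the constraint Jacobian has locally constant rank, a decrease condition holds for the linearized constraints, and the radii stay away from zero. We show by an example that this assertion is false, and we prove a corrected version. Under the last two conditions all limit points are feasible, and each one that satisfies the constant rank of the subspace component condition is stationary.

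**MSC:** 65K05

**Keywords:** Trust-region method; Nonmonotone; Constrained optimization; Constraint qualification

## 1. Introduction

We consider the problem

$$\min f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\in\mathcal X=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{1.1}$$

where $c$ takes values in $\mathbb R^m$ and $-\infty\le l_i<u_i\le+\infty$. Write $g=\nabla f$, $A=(\nabla c_1,\dots,\nabla c_m)$, $c_k=c(x_k)$, and so on. The norm $\|\cdot\|$ is Euclidean. Put

$$\ell(x,\lambda)=f(x)+\lambda^Tc(x),\qquad \varphi(x)=\tfrac12\|c(x)\|^2 .$$

The following notions are those of [2], with the multipliers of the bounds eliminated.

**Definition 1.1.** A point $x^*\in\mathcal X$ is *$\varphi$-stationary* if $\nabla\varphi(x^*)^T(y-x^*)\ge0$ for all $y\in\mathcal X$.

**Definition 1.2.** A point $x^*\in\mathcal X$ is *substationary* if there is $\lambda\in\mathbb R^m$ such that $(g(x^*)+A(x^*)\lambda)^T(y-x^*)\ge0$ for all $y\in\mathcal X$. It is *stationary* if, in addition, $c(x^*)=0$.

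Gomes, Maciel and Martínez [5] globalized sequential quadratic programming for (1.1) with trust regions and the merit function

$$P(x,\lambda,\theta)=\theta\,\ell(x,\lambda)+(1-\theta)\varphi(x),\qquad\theta\in[0,1],\tag{1.2}$$

allowing $\theta$ to vary nonmonotonically. For convex feasible sets, Toint [9] allowed the objective values to increase, as Grippo, Lampariello and Lucidi [6] had done for line searches. Chen and Zhang [2] combined the two kinds of nonmonotonicity. Their main result [2, Theorem 3.17] makes three assertions under the assumptions (AS1)–(AS3) recalled in Section 3:

1. Every limit point is $\varphi$-stationary.
2. Some limit point is substationary, provided that $A$ has constant rank near each limit point (AS4), a decrease condition (AS5) holds, and the accepted radii stay away from zero.
3. A feasible substationary limit point is stationary.

We know of no later proof or correction of this theorem.

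We prove the first and third assertions as stated. **The second is false as stated**, so no proof of it at full strength exists. The rank condition has to take certain active bounds into account. With this change we prove a stronger conclusion: all limit points are feasible, and each one satisfying the modified condition is stationary. The modified condition reduces to (AS4) whenever the linearized constraints have a solution strictly inside the bounds, a property that the proof in [2] uses but does not establish.

The main simplification is Lemma 3.3, whose one induction replaces Lemmas 3.4–3.10 and 3.12 of [2]. It merges two known ideas. Accumulating predicted reductions along reference iterations is due to Toint [9] (see also [3, Section 10.1]), and absorbing the changes of $\theta$ in a convergent series is due to [5]. For the second assertion, one dichotomy bounds $\theta$ from below, and an orthogonal projection replaces the perturbation theorem of Daniel [4]. The modified rank condition is the constant rank of the subspace component (CRSC) condition of Andreani, Haeser, Schuverdt and Silva [1]. Beyond elementary calculus and linear algebra, the proofs use only the optimality conditions for linearly constrained problems.

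Section 2 recalls the algorithm, Section 3 contains the convergence proof, and Section 4 gives the counterexample. Section 5 closes with some comments.

## 2. Description of the algorithm

We state the method in the form used in the proofs of [2], in particular those of its Lemmas 3.3 and 3.14. Given $x_k\in\mathcal X$, a multiplier estimate $\lambda_k$, a symmetric matrix $B_k$ and a radius $\Delta>0$, the step is computed in two stages, following Byrd and Omojokun [8]. First, $v$ solves

$$\min\ \Phi_k(v)=\tfrac12\|c_k+A_k^Tv\|^2+\tfrac12\|v\|^2\quad\text{s.t.}\quad x_k+v\in\mathcal X,\quad\|v\|_\infty\le0.8\Delta.\tag{2.1}$$

Then $d$ is a global solution of

$$\begin{aligned}\min\ \ &\Psi_k(d)=(g_k+A_k\lambda_k)^Td+\tfrac12d^TB_kd\\ \text{s.t.}\ \ &A_k^Td=A_k^Tv,\quad x_k+d\in\mathcal X,\quad\|d\|_\infty\le\Delta.\end{aligned}\tag{2.2}$$

For a multiplier increment $\delta\lambda$, define

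$$h=\|c_k\|^2-\|c_k+A_k^Td\|^2,\qquad b=-\Psi_k(d)-(c_k+A_k^Td)^T\delta\lambda,$$

$$\operatorname{pred}=\theta b+\tfrac12(1-\theta)h,\qquad \operatorname{ared}=P(x_k,\lambda_k,\theta)-P(x_k+d,\lambda_k+\delta\lambda,\theta).$$

Since $0$ is feasible for (2.1),

$$h=2\,[\Phi_k(0)-\Phi_k(v)]+\|v\|^2\ge\|v\|^2.\tag{2.3}$$

The penalty parameter is required to satisfy

$$\operatorname{pred}\ge h/4.\tag{2.4}$$

This inequality is affine in $\theta$ and holds at $\theta=0$, so its solutions in $[0,1]$ form an interval $[0,\theta^{\sup}]$. For a fixed $\mathcal N\ge0$, put

$$\varepsilon_k=\mathcal N/(k+1)^{1.1},\qquad\theta_k^{\min}=\min\{1,\theta_0,\dots,\theta_{k-1}\}.$$

**Algorithm 2.1** (Chen and Zhang [2]).

*Step 0.* Choose $\Delta_{\min},L_1>0$, $\eta_1,\eta_2\in(0,1)$, $x_0\in\mathcal X$, $\lambda_0$ with $\|\lambda_0\|\le L_1$, and $B_0$. Set $k:=0$.

*Step 1.* Set $\Delta:=\Delta_{\min}$ and $\theta:=(1+\varepsilon_k)\theta_k^{\min}$.

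*Step 2.* Compute $v$ and $d$. Stop if $v=0$ and either $c_k\ne0$ or $0$ is a Karush–Kuhn–Tucker point of (2.2).

*Step 3.* Choose $\delta\lambda$ with $\|\lambda_k+\delta\lambda\|\le L_1$.

*Step 4.* Set $\theta:=\min\{\theta,\theta^{\sup}\}$.

*Step 5.* Let $P_k=P(x_k,\lambda_k,\theta)$, and let $i(k)\le k$ maximize $P_j$ over a window of recent iterations. Accept the step if

$$P_r-P(x_k+d,\lambda_k+\delta\lambda,\theta)\ge\eta_1\Big(\sum_{j=r}^{k-1}\operatorname{pred}_j+\operatorname{pred}\Big)\tag{2.5}$$

holds for $r=k$ or for $r=i(k)$. Otherwise set $\Delta:=\eta_2\Delta$ and return to Step 2.

*Step 6.* Record the accepted values as $\Delta_k,v_k,d_k,h_k,b_k,\theta_k,\operatorname{pred}_k$ and $P_k$. Set $x_{k+1}=x_k+d_k$ and $\lambda_{k+1}=\lambda_k+\delta\lambda$, choose $B_{k+1}$, set $k:=k+1$, and go to Step 1.

**Remark.** Condition (2.5) is the test $\max\{\rho_{1,k},\rho_{2,k}\}\ge\eta_1$ of [2] with the denominators cleared. For $r=k$ it reads $\operatorname{ared}\ge\eta_1\operatorname{pred}$. The rule that determines the window plays no role below. We call one pass through Steps 2–5 a *trial*. The symbols $\Delta,v,d,h,b,\theta,\operatorname{pred}$ without a subscript refer to an arbitrary trial, accepted or not.

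## 3. Global convergence

The following assumptions of [2] are in force throughout this section.

**(AS1)** $f$ and $c$ are twice continuously differentiable on $\mathcal X$.

**(AS2)** The iterates lie in a compact convex set.

**(AS3)** There is $\beta$ such that $\|B_k\|\le\beta$ for all $k$.

Since $\|d\|_\infty\le\Delta\le\Delta_{\min}$, all iterates and trial points lie in a compact convex subset of $\mathcal X$. The multipliers are bounded, so Taylor's formula gives, uniformly over all trials,

$$\ell(x_k+d,\lambda_k+\delta\lambda)=\ell(x_k,\lambda_k)-b+O(\Delta^2),\qquad\varphi(x_k+d)=\varphi(x_k)-\tfrac12h+O(\Delta^2).$$

Hence there is $C>0$ such that, at every trial,

$$|\operatorname{ared}-\operatorname{pred}|\le C\Delta^2,\qquad|b|\le C,\qquad|\ell(x_k,\lambda_k)|+\varphi(x_k)\le C.\tag{3.1}$$

By the first bound, for any $\kappa>0$,

$$\text{a trial with }\operatorname{pred}\ge\kappa\Delta\text{ and }\Delta\le(1-\eta_1)\kappa/C\text{ is accepted.}\tag{3.2}$$

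**Lemma 3.1.** *If $x^*\in\mathcal X$ is not $\varphi$-stationary, there are a neighbourhood $U$ of $x^*$ and $\kappa>0$ such that $\operatorname{pred}\ge h/4\ge\kappa\Delta$ at every trial with $x_k\in U$.*

**Proof.** Choose $y\in\mathcal X$ with $\nabla\varphi(x^*)^T(y-x^*)<0$. After moving $y$ towards $x^*$, we may assume that the two strict inequalities

$$\|y-x\|_\infty<0.8\Delta_{\min},\qquad\tfrac12\|c(x)+A(x)^T(y-x)\|^2+\tfrac12\|y-x\|^2<\varphi(x)-\gamma$$

hold at $x=x^*$ for some $\gamma>0$. They then hold on a neighbourhood $U$ of $x^*$.

Let $x_k\in U$ and $t=\Delta/\Delta_{\min}\le1$. The vector $t(y-x_k)$ is feasible for (2.1), and convexity of $\Phi_k$ gives $\Phi_k(v)\le\Phi_k(t(y-x_k))\le\Phi_k(0)-\gamma t$. By (2.3) and (2.4), we may take $\kappa=\gamma/(2\Delta_{\min})$. □

**Lemma 3.2.** *If the algorithm does not stop at $x_k$, then $\theta$ and $\operatorname{pred}$ are positive at each trial of iteration $k$, and a step is accepted after finitely many trials.*

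**Proof.** By induction, $\theta_k^{\min}>0$. If $x_k$ is not $\varphi$-stationary, Lemma 3.1 gives $h>0$, hence $\theta^{\sup}>0$, and (3.2) applies.

If $x_k$ is $\varphi$-stationary, then $0$ solves the strictly convex problem (2.1), so $v=0$ and $h=0$. As the algorithm does not stop, $c_k=0$ and (2.2) has a feasible descent direction at $0$. Thus $b=-\Psi_k(d)>0$ and $\theta^{\sup}=1$, so $\theta$ has the same positive value at all trials. Comparing $d$ with multiples of the descent direction gives $\operatorname{pred}=\theta b\ge\kappa\Delta$ for some $\kappa>0$ and all small $\Delta$. Again (3.2) applies. □

From now on the sequence $\{x_k\}$ is infinite. The next lemma deals with both kinds of nonmonotonicity.

**Lemma 3.3.** $\sum_k\operatorname{pred}_k<\infty$.

**Proof.** Steps 1 and 4 give $\theta_{k+1}\le(1+\varepsilon_{k+1})\theta_k\le\theta_k+\varepsilon_{k+1}$. Hence $|\theta_{k+1}-\theta_k|\le\theta_k-\theta_{k+1}+2\varepsilon_{k+1}$, and

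$$V:=\sum_k|\theta_{k+1}-\theta_k|<\infty.$$

Define

$$Q_k=P_k+\sum_{j<k}\big(\eta_1\operatorname{pred}_j-C|\theta_{j+1}-\theta_j|\big).$$

By (1.2) and (3.1), $P_{k+1}\le P(x_{k+1},\lambda_{k+1},\theta_k)+C|\theta_{k+1}-\theta_k|$. If step $k$ satisfies (2.5) with the index $r\le k$, then

$$Q_{k+1}-Q_r\le P(x_{k+1},\lambda_{k+1},\theta_k)-P_r+\eta_1\sum_{j=r}^k\operatorname{pred}_j\le0.$$

So each term of $\{Q_k\}$ after the first is at most some earlier term, and $Q_k\le Q_0=P_0$ by induction. Since $|P_k|\le C$, we obtain $\eta_1\sum_{j<k}\operatorname{pred}_j\le2C+CV$ for all $k$. □

**Theorem 3.4.** *Under (AS1)–(AS3), every limit point of $\{x_k\}$ is $\varphi$-stationary.*

**Proof.** Suppose that a limit point $x^*$ is not, and take $U$ and $\kappa$ from Lemma 3.1. When $x_k\in U$, either the first trial is accepted or the last rejected radius exceeds $(1-\eta_1)\kappa/C$, by (3.2). Therefore

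$$\operatorname{pred}_k\ge\kappa\Delta_k\ge\kappa\min\{\Delta_{\min},\ \eta_2(1-\eta_1)\kappa/C\}$$

for infinitely many $k$, contrary to Lemma 3.3. □

We turn to the second assertion. The additional assumptions made in [2] are $\liminf_k\Delta_k>0$ and the following two.

**(AS4)** The rank of $A(x)$ is constant near each limit point of $\{x_k\}$.

**(AS5)** There is $a>0$ such that $h\ge a\|c_k\|\Delta$ at every trial with $4L_1\|c_k\|>-\Psi_k(d)$.

**Lemma 3.5.** *If (AS5) holds and $\liminf_k\Delta_k>0$, then $v_k\to0$, $c_k\to0$ and $\Psi_k(d_k)\to0$.*

**Proof.** Every trial radius is at least $\bar\Delta:=\inf_k\Delta_k>0$. Put $h_0=(a\bar\Delta)^2$. We claim that every trial satisfies

$$h\ge h_0\qquad\text{or}\qquad b\ge-\tfrac12\Psi_k(d)\ge2L_1\|c_k\|.\tag{3.3}$$

Suppose that $4L_1\|c_k\|\le-\Psi_k(d)$. Since $\|c_k+A_k^Td\|\le\|c_k\|$ and $\|\delta\lambda\|\le2L_1$, we have $b\ge-\Psi_k(d)-2L_1\|c_k\|$, and the second alternative follows.

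Otherwise $c_k\neq0$, because $c_k=0$ implies $v=0$ and hence $\Psi_k(d)\le\Psi_k(0)=0$. Now (AS5) gives $\|c_k\|^2\ge h\ge a\|c_k\|\bar\Delta$. Thus $\|c_k\|\ge a\bar\Delta$, and so $h\ge h_0$. This proves (3.3).

Let $\bar\theta=h_0/(2h_0+4C)<\frac12$. At $\theta=\bar\theta$,

$$\operatorname{pred}-\tfrac14h=\bar\theta b+\big(\tfrac14-\tfrac12\bar\theta\big)h\ge0,$$

since either $h\ge h_0$ and $b\ge-C$, or $h\ge0$ and $b\ge0$. Hence $\theta^{\sup}\ge\bar\theta$ at every trial. Steps 1 and 4 give $\theta_k\ge\min\{\theta_k^{\min},\bar\theta\}$, so $\theta_k\ge\bar\theta$ for all $k$ by induction.

Finally, $\|v_k\|^2\le h_k\le4\operatorname{pred}_k\to0$ by (2.3), (2.4) and Lemma 3.3. For large $k$ the accepted trial therefore satisfies the second alternative in (3.3), and

$$0\le2L_1\|c_k\|\le-\tfrac12\Psi_k(d_k)\le b_k\le\operatorname{pred}_k/\bar\theta\to0.\qquad□$$

It remains to pass to the limit in (2.2), and here (AS4) is not enough. For $x^*\in\mathcal X$, let

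$$T=\{s\mid A(x^*)^Ts=0,\ x^*+s\in\mathcal X\},\qquad J=\{i\mid x_i^*\in\{l_i,u_i\}\text{ and }s_i=0\text{ for all }s\in T\}.$$

Thus $J$ lists the active bounds that the linearized constraints do not allow us to leave. Let $G(x)$ be the matrix $A(x)$ with the unit columns $e_i$, $i\in J$, appended. The CRSC condition [1] at $x^*$ is the following.

**(AS4′)** The rank of $G(x)$ is constant for $x\in\mathcal X$ near $x^*$.

This condition holds if $c$ is affine, or if the gradients of the active constraints at $x^*$ are linearly independent. It is exactly the condition of (AS4) at $x^*$ when $J=\emptyset$, which is the case if

$$A(x^*)^Ts=0\quad\text{and}\quad l<x^*+s<u\quad\text{for some }s.\tag{3.4}$$

**Theorem 3.6.** *Assume (AS1)–(AS3), (AS5) and $\liminf_k\Delta_k>0$. Then every limit point of $\{x_k\}$ is feasible, and every limit point satisfying (AS4′) is stationary.*

**Proof.** Feasibility follows from Lemma 3.5. Let $x_k\to x^*$ along a subsequence, to which all limits below refer. Suppose that $x^*$ satisfies (AS4′) but is not substationary.

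By the optimality conditions of linear programming, $0$ does not minimize $g(x^*)^Ts$ over $T$. So there is $s^0\in T$ with $g(x^*)^Ts^0<0$. For each $i\notin J$ there is $s^i\in T$ with $l_i<x_i^*+s_i^i<u_i$: take $0$ if $x_i^*$ is not at a bound, and otherwise take half of an element of $T$ with nonzero $i$th component.

Form a convex combination of $s^0$ and the $s^i$ with positive weights, almost all of the weight being on $s^0$, and multiply it by a small positive number. With $\bar\Delta=\inf_k\Delta_k$, this gives $s\in T$ such that

$$l_i<x_i^*+s_i<u_i\ \ (i\notin J),\qquad\|s\|_\infty<\bar\Delta,\qquad g(x^*)^Ts+\tfrac12\beta\|s\|^2<0.\tag{3.5}$$

By the definition of $J$, we have $G(x^*)^Ts=0$. Let $s_k$ be the orthogonal projection of $s$ onto the null space of $G(x_k)^T$. Then $s_k\to s$. Indeed, choose columns $Z(x)$ of $G(x)$ that form a basis of its range at $x^*$. By (AS4′) they form a basis of its range at all nearby points, so the projector $I-Z(Z^TZ)^{-1}Z^T$ is continuous at $x^*$.

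For large $k$, the vector $v_k+s_k$ is feasible for (2.2) with radius $\Delta_k$. The equality constraint holds because $A_k^Ts_k=0$. The bounds with $i\in J$ hold because $(s_k)_i=0$ and $x_k+v_k\in\mathcal X$. The other bounds and the trust-region constraint hold by (3.5), because $v_k+s_k\to s$. Consequently

$$\Psi_k(d_k)\le g_k^T(v_k+s_k)+\lambda_k^TA_k^Tv_k+\tfrac12\beta\|v_k+s_k\|^2\ \longrightarrow\ g(x^*)^Ts+\tfrac12\beta\|s\|^2<0.$$

This contradicts Lemma 3.5. □

We collect the results in the order of [2, Theorem 3.17].

**Theorem 3.7.** *Let Algorithm 2.1 generate an infinite sequence, and assume (AS1)–(AS3).*

(i) *Every limit point is $\varphi$-stationary.*

(ii) *If (AS5) holds and $\liminf_k\Delta_k>0$, then every limit point is feasible, and every limit point satisfying (AS4′) is stationary. In particular, if (AS4) also holds, every limit point satisfying (3.4) is stationary.*

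(iii) *Every feasible substationary limit point is stationary.*

**Proof.** Parts (i) and (ii) are Theorems 3.4 and 3.6, and part (iii) is Definition 1.2. □

## 4. A counterexample

We now show that (AS4′) cannot be replaced by (AS4). Consider

$$\min x_1\quad\text{s.t.}\quad x_2-x_1^3=0,\quad x_2\ge0,\tag{4.1}$$

whose degeneracy is of the classical kind described by Kuhn and Tucker [7]. The origin is the minimizer. It is not substationary, because $g(0)+A(0)\lambda=(1,\lambda)^T$ and $x_1$ has no bounds.

**Proposition 4.1.** *Fix any values of the parameters of Algorithm 2.1, and put $\omega=\max\{2,4L_1\}$ and $t_0=\min\{\Delta_{\min},(12\omega)^{-1/2}\}$. Apply the algorithm to (4.1) from $(t_0,0)^T$, with $\lambda_k=0$ and the exact Lagrangian Hessians $B_k=0$. Then (AS1)–(AS5) hold, $\Delta_k=\Delta_{\min}$ for all $k$, and $x_k\to0$. Hence no limit point is substationary.*

**Proof.** Suppose inductively that $x_k=(t,0)^T$ with $0<t\le t_0$, and that $\theta_k^{\min}=1$. Then $c_k=-t^3$ and $A_k=(-3t^2,1)^T$. Write $w=A_k^Tv$.

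The unconstrained minimizer of $\Phi_k$ is $t^3A_k/(1+\|A_k\|^2)$. It has a positive second component and norm at most $t^3/2$, so it solves (2.1) at the first trial. Thus $v\ne0$ and $t^3/2\le w<t^3$.

Problem (2.2) asks for the least $d_1$ subject to $d_2=w+3t^2d_1\ge0$ and $\|d\|_\infty\le\Delta_{\min}$. Its solution is

$$d=\big(-w/(3t^2),\,0\big)^T,\qquad t/6\le-d_1<t/3.$$

Since $b=-d_1\ge t/6\ge t^6/4\ge h/4$, Step 4 gives $\theta=1$. The merit function is then the linear function $f$, so $\operatorname{ared}=\operatorname{pred}$ and the first trial is accepted. The new iterate is $(t',0)^T$ with $2t/3<t'\le5t/6$.

This completes the induction and shows that $x_k\to0$. Assumptions (AS1)–(AS3) are clear, and (AS4) holds because $A(x)$ has rank one everywhere.

We verify (AS5) with $a=1/(2\omega)$ for every $\Delta>0$, and not only for the radius actually tried. Let $\sigma=\min\{0.8\Delta,t^3/2\}$. Comparing $v$ with the feasible point $(0,\sigma)^T$ of (2.1) and using (2.3), we get

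$$h\ge2(t^3\sigma-\sigma^2)\ge t^3\sigma.$$

If $\Delta\le\omega t^3$, then $\sigma\ge\Delta/(2\omega)$, so $h\ge a\|c_k\|\Delta$.

If $\Delta>\omega t^3$, then $2t^3w-w^2=h\ge t^6/2$, so $t^3/4\le w\le2t^3$. Since $3\omega t^2\le1/4$, the vector $(-\omega t^3,\ w-3\omega t^5)^T$ is feasible for (2.2). Hence $-\Psi_k(d)\ge\omega t^3\ge4L_1\|c_k\|$, and (AS5) imposes no condition. □

**Remark 4.2.** The example does not depend on the form of the exact stopping test. Add a free variable $x_3$ starting at $t_0$, add $x_3^2$ to $f$, and take $B_k=\operatorname{diag}(0,0,4)$. Each step then halves $x_3$, which adds $x_3^2/2$ to $\operatorname{pred}$ and $3x_3^2/4$ to $\operatorname{ared}$. The proof is otherwise unchanged, and now no iterate is $\varphi$-stationary or substationary.

**Remark 4.3.** The faulty step in [2] is in the proof of its Lemma 3.14. Daniel's theorem [4], as applied there, needs a vector satisfying (3.4). The vector constructed in that proof lies strictly inside the bounds, but it need not satisfy $A(x^*)^Ts=0$. At the origin of (4.1) no vector satisfies (3.4). There $J=\{2\}$, and $G(x)$ has rank one at the origin and rank two when $x_1\ne0$.

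## 5. Discussion

The argument for Lemma 3.3 needs only bounded values of $\ell$ and $\varphi$, finite total variation of $\{\theta_k\}$, and the test (2.5) for some $r\le k$. The results therefore hold for any choice of reference iterations, even with unbounded memory. The lemma also closes a gap in the original proof of part (i). The argument through [2, Lemma 3.10] yields only $\liminf_k\operatorname{pred}_k=0$, whereas a statement about all limit points needs $\operatorname{pred}_k\to0$.

Part (ii) retains (AS5) and the lower bound on the radii from [2]. Lemma 3.5 shows that these assumptions are strong, since together they force $c_k\to0$. Proposition 4.1 shows that they still do not guarantee a substationary limit point, even when the Jacobian has full rank, without a further condition that takes the active bounds into account.

## References

[1] R. Andreani, G. Haeser, M.L. Schuverdt, P.J.S. Silva, Two new weak constraint qualifications and applications, SIAM J. Optim. 22 (2012) 1109–1135.

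[2] Z. Chen, X. Zhang, A nonmonotone trust-region algorithm with nonmonotone penalty parameters for constrained optimization, J. Comput. Appl. Math. 172 (2004) 7–39.

[3] A.R. Conn, N.I.M. Gould, Ph.L. Toint, Trust-Region Methods, SIAM, Philadelphia, 2000.

[4] J.W. Daniel, On perturbations in systems of linear inequalities, SIAM J. Numer. Anal. 10 (1973) 299–307.

[5] F.A.M. Gomes, M.C. Maciel, J.M. Martínez, Nonlinear programming algorithms using trust regions and augmented Lagrangians with nonmonotone penalty parameters, Math. Program. 84 (1999) 161–200.

[6] L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, SIAM J. Numer. Anal. 23 (1986) 707–716.

[7] H.W. Kuhn, A.W. Tucker, Nonlinear programming, in: Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability, University of California Press, Berkeley, 1951, pp. 481–492.

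[8] E.O. Omojokun, Trust region algorithms for optimization with nonlinear equality and inequality constraints, Ph.D. Thesis, University of Colorado, Boulder, 1989.

[9] Ph.L. Toint, Non-monotone trust-region algorithms for nonlinear optimization subject to convex constraints, Math. Program. 77 (1997) 69–94.
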